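\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bxi}{\bm\xi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Sharp Transfer Stability of History-Dependent Differential Stochastic
Variational Inequalities with Definable Constraints and a Nondegenerate Source}
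\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study how the state of a history-dependent differential stochastic
variational inequality (DSVI) with a strongly monotone second stage reacts when
a source law of the exogenous process is replaced by a target law. For
Hausdorff--Lipschitz feasible sets and a bounded second-stage operator, Chen,
Guo, Guo and Wang obtained a bound of order $W_1+W_1^{1/2}$ in the Wasserstein
distance. We improve this bound when the feasible sets are also definable, for
instance semialgebraic, and the moduli of the data are bounded, or sufficiently
integrable, in time. If the source is locally nondeterministic with index $H<2$,
the trajectory is Lipschitz stable in $W_p$ for every $p>1$, and its modulus in
$W_1$ is $W_1\log^{H/2}(e+1/W_1)$. Any continuous signal plus independent
nondegenerate Brownian noise is such a source, with $H=1/2$. If the source only
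has uniformly bounded paths and marginal densities, the exponent $1/2$ improves
to $2/3$. No constraint qualification is used, and the target law needs no
regularity. For $H<1$, the Lipschitz estimate also holds for discontinuous
definable feasible sets. Examples show that the exponents and the ranges of $H$
are optimal, and that neither definability alone nor any condition on the source
alone removes the square root.
\end{abstract}

\section{Introduction}

\paragraph{Motivating example in sensor-driven monitoring.}
Suppose that a monitoring system has been calibrated on one group of users and
is to be reused for a second group, as in the health application of
\cite{CGGW}. At each instant the system computes a response from the recorded
sensor history, subject to constraints that move with the current reading. Near
a reading at which the constraints degenerate, an input error $\varepsilon$ can
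displace the response by $\sqrt\varepsilon$. A worst-case guarantee of accuracy
$\varepsilon$ therefore asks the two groups to agree to order $\varepsilon^2$.
However, a noisy signal rarely stays near such a reading for long, and the state
feels the response only through an integral over time. We ask whether agreement
to order $\varepsilon$ is then enough, even if nothing else is known about the
second group.

\paragraph{The DSVI model.}
Let $\cT=[0,T]$, let $\cX\subseteq\R^n$ be nonempty, closed and convex, and let
$\Xi\subseteq\R^\ell$ be a Borel set. The exogenous process $\bxi$ has paths in
$\Lambda=C(\cT;\Xi)$. The data are two mappings $R,F$ from
$\cT\times\Xi\times\R^n\times\R^m$ to $\R^m$, a mapping $\Phi$ from the same set
to $\R^n$, and compact convex sets $\cY(t,\xi)\subset\R^m$. For
$\gamma\in\Lambda$ put
\[
\Psi_t(\gamma,x,y):=\int_0^tR(s,\gamma_s,x,y)\,ds+F(t,\gamma_t,x,y).
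\]
The \emph{response} $y(t,\gamma,x)$ is the point $y\in\cY(t,\gamma_t)$ that
solves the variational inequality (VI)
\begin{equation}\label{eq:VI}
\langle\Psi_t(\gamma,x,y),z-y\rangle\ge0,\qquad\forall z\in\cY(t,\gamma_t).
\end{equation}
The DSVI of \cite{CGGW} feeds this response into the state equation
\begin{equation}\label{eq:ODE}
\dot x(t)=\Pi_{\cX}\Bigl(x(t)-\E\bigl[\Phi\bigl(t,\bxi_t,x(t),
y(t,\bxi,x(t))\bigr)\bigr]\Bigr)-x(t),\qquad x(0)=x_0\in\cX .
\end{equation}
Models without the history term are treated in \cite{ChenGuoWang,ChenShen}.

\paragraph{Known stability results.}
Dependence on initial data for differential VIs is studied in \cite{PangStewart},
and dependence on the distribution for static stochastic generalized equations
in \cite{LRX}. For \eqref{eq:VI}--\eqref{eq:ODE}, the best result known to us is
\cite[Theorem~6]{CGGW}. It compares a source $(x_0^\alpha,\mu^\alpha)$ with a
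target $(x_0^\beta,\mu^\beta)$, where $\mu^\alpha,\mu^\beta$ are path laws. For
Lipschitz data, a bounded strongly monotone $\Psi_t$, and a Hausdorff--Lipschitz
$\cY(t,\cdot)$, it gives
\begin{equation}\label{eq:old}
\|x^\alpha-x^\beta\|_\infty\le C\bigl(\|x_0^\alpha-x_0^\beta\|
+W_1(\mu^\alpha,\mu^\beta)+W_1(\mu^\alpha,\mu^\beta)^{1/2}\bigr).
\end{equation}
The square root comes from the $1/2$-H\"older dependence of projections and VI
solutions on the feasible set \cite{Daniel,YenHolder}. It disappears when
additional structure or constraint qualifications make the response Lipschitz at
every parameter value; see \cite{BR,CZZ,YenLip}. We consider models in which
this pointwise property may fail.

\paragraph{Stability beyond the square root.}
We add two structural hypotheses. First, $\cY(t,\cdot)$ is definable in an
o-minimal structure, uniformly in $t$. This covers linear, second-order cone and
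semidefinite constraints with polynomial dependence on $\xi$, however degenerate.
The mappings $R,F,\Phi$ need not be definable or differentiable. Second, the
source is nondegenerate in one of two senses, stated in
Section~\ref{sec:metric}. Condition (S1) says that, given the past up to time
$s$, the value $\bxi_t$ is spread over a region of size $(t-s)^H$. Condition (S2)
holds whenever the paths and the marginal densities are uniformly bounded.
Table~\ref{tab} lists the resulting moduli.

\begin{table}[htbp]
\caption{Moduli of stability at small distances, for data whose moduli are bounded
in time. The first row requires a bounded operator. The last three columns are
Theorem~\ref{thm:main} and require definable feasible sets. Under (S1), the first
row requires $H<2$ and the second $H<1$.}\label{tab}
\centering\small
\begin{tabular}{lcccc}
\toprule
Feasible sets & \cite{CGGW} & (S2) & (S1) & (S1), $p>1$\\
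\midrule
Hausdorff--Lipschitz & $W_1^{1/2}$ & $W_1^{2/3}$ & $W_1\log^{H/2}(1/W_1)$ & $W_p$\\
Possibly discontinuous & --- & $W_1^{1/2}$ & $W_1\log^{H}(1/W_1)$ & $W_p$\\
\bottomrule
\end{tabular}
\end{table}

The closest probabilistic precedent is Avikainen's inequality \cite{Avikainen}.
It bounds $\E|f(X)-f(X')|$ by $C\|X-X'\|_{L^p}^{p/(p+1)}$ when $f$ has bounded
variation on $\R$ and $X$ has a bounded density. A multidimensional version, in
which both variables have bounded densities, is proved in \cite{TTY}. It is also
well known that integration along an irregular path has a smoothing effect
\cite{CG,Davie}. In our problem the response is a functional of the whole
history, and the perturbation may depend arbitrarily on the entire source path.
We therefore estimate the largest change of a projection over a ball of readings,
uniformly in the projected point, through which the history acts. The uniformity
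is obtained by choosing a near-maximizer definably, a device taken from the proof
of the Yomdin--Gromov parametrization theorem \cite{PW}. The integration in time
follows Khasminskii's moment method \cite{Khas}.

To summarize, this paper
\begin{itemize}[leftmargin=17pt]
\item proves a mean oscillation estimate, valid at every scale, for projections
onto definable moving convex sets (Lemma~\ref{lem:proj});
\item derives the bounds of Table~\ref{tab}, with constants independent of the
target law (Theorem~\ref{thm:main});
\item shows that these bounds are optimal, and that the exponent in
\eqref{eq:old} cannot be raised if either structural hypothesis is omitted
(Examples~\ref{ex:wild}--\ref{ex:twothirds}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:basic} states the assumptions on the data and reduces the
sensitivity of the response to that of a projection. Section~\ref{sec:tame}
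treats definable feasible sets. Section~\ref{sec:transfer} proves the stability
theorem, Section~\ref{sec:sharp} its optimality, and Section~\ref{sec:concl}
contains closing remarks.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\Ball(z,r)$ for a closed ball,
$\Pi_K$ for the projection onto $K$, $d_H$ for the Hausdorff distance, and $|A|$
for Lebesgue measure. For a path, $\|\gamma\|_t:=\sup_{s\le t}\|\gamma_s\|$ and
$\|\gamma\|_\infty:=\|\gamma\|_T$. Filtrations satisfy the usual conditions. The
constant $C$ may change from line to line. It depends on the model and on the
constants in the hypotheses, but never on $t$, the initial states or the target
law.

\section{Assumptions and Basic Solution Properties}\label{sec:basic}

A parameter $\theta\in\{0,1/2\}$ lets us treat both rows of Table~\ref{tab} at
once.

\begin{assumption}\label{ass:data}
The data satisfy the following.
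\begin{itemize}[leftmargin=2.7em]
\item[\textup{(A1)}] The mappings $R,F,\Phi$ are continuous. For each $t$ they
are Lipschitz in $(\xi,x,y)$, for the norm $\|\xi\|+\|x\|+\|y\|$, with moduli
$\ell_R(t),\ell_F(t),\ell_\Phi(t)$ that are integrable on $\cT$. In the variable
$y$, $R$ is monotone and $F$ is strongly monotone with modulus $m_F>0$. The map
$\cY$ is Borel for $d_H$, and its values are nonempty compact convex subsets of a
compact set $\overline\cY$.
\item[\textup{(A2)}] If $\theta=1/2$, then
$d_H(\cY(t,\xi),\cY(t,\xi'))\le L_{\cY}\|\xi-\xi'\|$ for all $t,\xi,\xi'$, and
$\|\Psi_t\|\le M_\Psi(t)<\infty$ on $\Lambda\times\cX\times\overline\cY$ for a
measurable $M_\Psi$. If $\theta=0$, neither bound is required and we set
$M_\Psi:=0$.
\item[\textup{(A3)}] With
$L(t):=1+\ell_F(t)+\int_0^T\ell_R(s)\,ds+M_\Psi(t)^{1/2}$, the function
$\kappa:=\ell_\Phi L^4$ is integrable on $\cT$.
\end{itemize}
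\end{assumption}

Conditions (A1) and (A2) with $\theta=1/2$ describe the setting of
\eqref{eq:old}; the bound $M_\Psi$ enters there through \cite[Lemma~5]{CGGW}.
Condition (A3) asks for more integrability in time than \cite{CGGW} does. It is
automatic when $\ell_F,\ell_\Phi,M_\Psi$ are bounded.

Since $\Psi_t(\gamma,x,\cdot)$ is continuous and strongly monotone, \eqref{eq:VI}
has exactly one solution \cite[Theorem~2.3.3]{FP}. Define
\[
P_t(\xi,v):=\Pi_{\cY(t,\xi)}(v),\qquad
v(t,\gamma,x):=y(t,\gamma,x)-\Psi_t\bigl(\gamma,x,y(t,\gamma,x)\bigr),
\]
so that $y(t,\gamma,x)=P_t(\gamma_t,v(t,\gamma,x))$. The next lemma is a form of
classical estimates \cite{Dafermos,Daniel}. What matters below is that the
projected point $v$ depends on only one of the two paths.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass:data} hold. Let $t\in\cT$, $\gamma,\gamma'\in\Lambda$,
$x,x'\in\R^n$ and $v=v(t,\gamma,x)$. Then
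\begin{equation}\label{eq:reduce}
\|y(t,\gamma',x')-y(t,\gamma,x)\|\le CL(t)\bigl(\|\gamma'-\gamma\|_t+\|x'-x\|
+\|P_t(\gamma'_t,v)-P_t(\gamma_t,v)\|\bigr).
\end{equation}
If $x\in\cX$, $d>0$ and $\xi\in\Xi\cap\Ball(\gamma_t,d)$, then
\begin{equation}\label{eq:holder}
\|P_t(\xi,v)-P_t(\gamma_t,v)\|\le CL(t)\,d^\theta .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y(t,\gamma,x)$, $y'=y(t,\gamma',x')$, $z=P_t(\gamma_t',v)$ and
$\Psi'=\Psi_t(\gamma',x',\cdot)$. Both $z$ and $y'$ belong to $\cY(t,\gamma'_t)$,
so $\langle\Psi'(y'),z-y'\rangle\ge0$ and $\langle v-z,z-y'\rangle\ge0$. Strong
monotonicity gives
\[
m_F\|z-y'\|^2\le\langle\Psi'(z),z-y'\rangle\le\langle\Psi'(z)+v-z,z-y'\rangle .
\]
The vector $\Psi'(z)+v-z=\Psi'(z)-\Psi_t(\gamma,x,y)+y-z$ has norm at most
$L(t)(\|\gamma'-\gamma\|_t+\|x'-x\|+\|z-y\|)$. The triangle inequality now yields
\eqref{eq:reduce}.

For $\theta=0$, \eqref{eq:holder} holds because $\overline\cY$ is bounded. For
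$\theta=1/2$, let $z=P_t(\xi,v)$. The point $z$ is within $L_{\cY}d$ of
$\cY(t,\gamma_t)$, and $y$ is within $L_{\cY}d$ of $\cY(t,\xi)$. Hence
\[
\langle v-y,z-y\rangle\le\|v-y\|L_{\cY}d,\qquad
\langle v-z,y-z\rangle\le\|v-z\|L_{\cY}d .
\]
Adding these gives $\|z-y\|^2\le(2M_\Psi(t)+\diam\overline\cY)L_{\cY}d$.
\end{proof}

Call a law $\mu$ on $\Lambda$ \emph{admissible} if
$\int_0^T\!\int\|\Phi(t,\gamma_t,0,0)\|\,\mu(d\gamma)\,dt<\infty$. For such a law,
\eqref{eq:ODE} has a unique absolutely continuous solution, by the argument of
\cite[Theorem~2]{CGGW}. Indeed, uniqueness and compactness make the solution of
\eqref{eq:VI} a continuous function of $(t,\gamma,x)$ and of the feasible set, so
the response is Borel. By \eqref{eq:reduce}, the right-hand side of
\eqref{eq:ODE} is Lipschitz in $x$ with the integrable modulus $2+C\ell_\Phi L$,
and Carath\'eodory's theorem applies. The solution stays in $\cX$, because
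$x(t)=e^{-t}x_0+\int_0^te^{s-t}(\dot x(s)+x(s))\,ds$ is an average of points of
$\cX$.

\section{Projections onto Definable Moving Sets}\label{sec:tame}

Fix an o-minimal structure on the real field. A map, single-valued or set-valued,
is definable if its graph is, and a family is definable if it is definable
jointly with its parameters. Nothing is lost in the proofs by reading
``definable'' as ``semialgebraic''. We use three standard facts \cite{vdD,vdDM}.
\begin{itemize}[leftmargin=2.7em]
\item[(O1)] Sets described by first-order formulas in definable sets are
definable. Definable sets are Borel, and their boundaries are Lebesgue null.
\item[(O2)] The members of a definable family of sets have a uniformly bounded
number of connected components.
\item[(O3)] A definable set-valued map with nonempty values has a definable
selection.
\end{itemize}

\begin{assumption}\label{ass:tame}
There are a set $\mathcal A$ in a Euclidean space, a Borel map
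$a:\cT\to\mathcal A$, and a definable map
$\mathcal K:\mathcal A\times\Xi\rightrightarrows\overline\cY$ with nonempty
compact convex values, such that $\cY(t,\xi)=\mathcal K(a(t),\xi)$.
\end{assumption}

For example, let $\Xi=\R^\ell$ and let $\overline\cY$ be a box. The assumption
holds for nonempty sets of the form
$\{y\in\overline\cY:A_0(t,\xi)+\sum_iy_iA_i(t,\xi)\succeq0\}$, where the symmetric
matrices $A_i$ are polynomials in $\xi$ of bounded degree with coefficients that
are Borel in $t$. Since the real exponential field is o-minimal, constraints may
also involve $\exp$, $\log$ and $\tanh$.

For $E\subseteq\R^\ell$, $f:E\to\R^m$ and $\xi\in E$, put
\[
\osc_df(\xi):=\sup\{\|f(\xi')-f(\xi)\|:\xi'\in E\cap\Ball(\xi,d)\}.
\]
The first lemma follows from the known volume bound for tubes around definable
sets \cite{YC}, whose short proof we include.

\begin{lemma}\label{lem:osc}
For every definable family of bounded functions there is a constant $C$ with the
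following property. If $f:E\to\R^m$ belongs to the family and $E\subset\R^\ell$
lies in a ball of radius $\delta$, then
\[
\int_E\osc_df(\xi)\,d\xi\le C\,d\,\delta^{\ell-1}\diam f(E),\qquad\forall d>0 .
\]
\end{lemma}

\begin{proof}
The claim is immediate for $d\ge\delta$, so let $d<\delta$. By considering
components we may assume that $f$ is scalar. Let $Z_\tau$ be the boundary in
$\R^\ell$ of $\{\xi\in E:f(\xi)>\tau\}$. If $\tau$ lies strictly between $f(\xi)$
and $f(\xi')$, the segment $[\xi,\xi']$ meets $Z_\tau$. Therefore
\[
\osc_df(\xi)\le\int_{\inf f}^{\sup f}\mathbf 1\{\dist(\xi,Z_\tau)\le d\}\,d\tau .
\]
By Fubini's theorem it suffices to prove
$|\{\dist(\cdot,Z_\tau)\le d\}|\le Cd\delta^{\ell-1}$.

By (O2) there is $N$, independent of $f$ and $\tau$, such that the intersection
of $Z_\tau$ with any affine subspace has at most $N$ components. Since $Z_\tau$
is null, some cubical grid of mesh $d$ has no vertex in $Z_\tau$. In each closed
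grid cube that meets $Z_\tau$, select a face $Q$ of least dimension that meets
$Z_\tau$; the cube itself counts as a face. Then $\dim Q\ge1$, and $Z_\tau$ misses
the relative boundary of $Q$. So the relative interior of $Q$ contains a
component of $Z_\tau\cap\operatorname{aff}Q$. It follows that an $i$-dimensional
grid plane contains at most $N$ selected $i$-dimensional faces. At most
$C(\delta/d)^{\ell-i}$ such planes meet the ball, and each face belongs to at
most $2^\ell$ cubes. Summing over $i\ge1$, we see that $Z_\tau$ meets at most
$C(\delta/d)^{\ell-1}$ cubes. The concentric cubes of side $3d$ cover its
$d$-neighborhood.
\end{proof}

In the DSVI the projected point depends on the history, so we need a supremum
over that point inside the integral.

\begin{lemma}\label{lem:proj}
Let Assumption~\ref{ass:tame} hold. For $t\in\cT$, $\xi_0\in\Xi$, $v_0\in\R^m$ and
$\delta,r,d>0$, let $E=\Xi\cap\Ball(\xi_0,\delta)$ and
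\[
g(\xi):=\sup\bigl\{\|P_t(\xi',v)-P_t(\xi,v)\|:
\xi'\in E\cap\Ball(\xi,d),\ v\in\Ball(v_0,r)\bigr\},\qquad\xi\in E .
\]
Then, with a constant that depends only on $\mathcal K$,
\[
\int_Eg(\xi)\,d\xi\le C\,d\,\delta^{\ell-1}\bigl(r+\diam P_t(E,v_0)\bigr).
\]
\end{lemma}

\begin{proof}
The function $g$ is bounded. By (O1) and (O3) we can choose
$u(\xi)\in\Ball(v_0,r)$, definably in $\xi$ and in the parameters
$(a(t),\xi_0,v_0,\delta,r,d)$, such that
\[
\sup_{\xi'\in E\cap\Ball(\xi,d)}\|P_t(\xi',u(\xi))-P_t(\xi,u(\xi))\|\ge g(\xi)/2 .
\]
Set $f(\xi):=P_t(\xi,u(\xi))$. Since $P_t(\xi',\cdot)$ is nonexpansive,
\[
\|P_t(\xi',u(\xi))-P_t(\xi,u(\xi))\|\le\|u(\xi')-u(\xi)\|+\|f(\xi')-f(\xi)\| .
\]
Thus $g\le2\osc_du+2\osc_df$. As the parameters vary, $u$ and $f$ range over two
fixed definable families. Moreover, $\diam u(E)\le2r$ and
$\diam f(E)\le2r+\diam P_t(E,v_0)$. Apply Lemma~\ref{lem:osc} to both.
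\end{proof}

\section{Transfer Stability for a Nondegenerate Source}\label{sec:transfer}

\subsection{Metrics and source laws}\label{sec:metric}

For $1\le p\le\infty$, let $W_p(\mu^\alpha,\mu^\beta)$ be the infimum of the
$L^p$ norm of $\|\bxi^\alpha-\bxi^\beta\|_\infty$ over all couplings
$(\bxi^\alpha,\bxi^\beta)$ of the two laws. The couplings need not be adapted.

Let $c,\varrho>0$ and let $\cG$ be a $\sigma$-algebra. We say that $\bxi$ is
\emph{$(c,\varrho)$-spread at time $t$ given $\cG$} if there is a
$\cG$-measurable random path $\bar\bxi\in\Lambda$ such that, for all
$\lambda\ge0$ and all Borel sets $A\subseteq\R^\ell$,
\begin{equation}\label{eq:spread}
\Prob\bigl(\|\bxi-\bar\bxi\|_t\ge\lambda\varrho,\ \bxi_t\in A\bigm|\cG\bigr)
\le c\,(1+\lambda)^{-\ell-1}\varrho^{-\ell}|A|\quad\text{a.s.}
\end{equation}
In words, the path can be predicted to accuracy $\varrho$, and its endpoint does
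not concentrate at any finer scale. We consider two conditions on a law $\mu$.
\begin{itemize}[leftmargin=2.7em]
\item[(S1)] For some $c,H>0$, $\mu$ is the law of an $(\cF_t)$-adapted process
that is $(c,(t-s)^H)$-spread at time $t$ given $\cF_s$, for all $0\le s<t\le T$.
\item[(S2)] For some $c>0$, $\mu$ is the law of a process that is $(c,1)$-spread
at every time given the trivial $\sigma$-algebra.
\end{itemize}
Taking $\bar\bxi$ constant shows that (S2) holds when the paths and the densities
of the $\bxi_t$ are uniformly bounded. Condition (S1) is a variant of Berman's
local nondeterminism \cite{Berman}, and we call $H$ its index. To give examples,
let $B$ be an $\ell$-dimensional $(\cF_t)$-Brownian motion and let
$B^H_t:=\int_0^t(t-u)^{H-1/2}dB_u$ be the Riemann--Liouville process.

\begin{lemma}\label{lem:sources}
Let $\Xi=\R^\ell$. Condition \textup{(S1)} holds in the following cases.
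\begin{itemize}[leftmargin=2.2em]
\item[\textup{(a)}] With any index $H>0$, for $\bxi=\bxi^0+\Sigma B^H$. Here
$\Sigma$ is a fixed invertible matrix and $\bxi^0$ is any $\cF_0$-measurable
continuous random path.
\item[\textup{(b)}] With $H=1/2$, for a continuous strong Markov process whose
transition density from $z$ to $z'$ over a time $u$ is at most
$c_0u^{-\ell/2}\exp(-\|z-z'\|^2/(c_0u))$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $s<t$ and let $\varrho=(t-s)^H$.

(a) Let $Z_r=\Sigma\int_s^r(r-u)^{H-1/2}dB_u$ for $r>s$, and $Z_r=0$ for $r\le s$.
Then $\bar\bxi:=\bxi-Z$ is $\cF_s$-measurable and $Z$ is independent of $\cF_s$.
The process $(\varrho^{-1}Z_{s+(t-s)r})_{0\le r\le1}$ has the law of
$G=(\Sigma B^H_r)_{0\le r\le1}$. Gaussian regression gives
$G_r=G^0_r+\phi(r)G_1$, where $\phi$ is bounded and $G^0$ is a continuous
Gaussian process independent of $G_1$. All moments of $\sup_r\|G_r^0\|$ are
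finite, so
\[
\E\Bigl[\bigl(1+\sup_r\|G_r\|\bigr)^{\ell+1}\mathbf 1_A(G_1)\Bigr]
\le C\int_A(1+\|z\|)^{\ell+1}e^{-\|z\|^2/C}dz\le C|A| .
\]
Replace $A$ by $\varrho^{-1}(A-\bar\bxi_t)$ and use Markov's inequality to obtain
\eqref{eq:spread}.

(b) Take $\bar\bxi_r=\bxi_{r\wedge s}$. For $\lambda\le1$, \eqref{eq:spread}
follows directly from the density bound. Let $\lambda>1$. If $u\le\varrho^2$ and
$\|z-z'\|\ge\lambda\varrho/2$, the transition density is at most
\[
Cu^{-\ell/2}\bigl(\sqrt u/(\lambda\varrho)\bigr)^{\ell+1}
\le C\lambda^{-\ell-1}\varrho^{-\ell}.
\]
For the part of $A$ at distance at least $\lambda\varrho/2$ from $\bxi_s$, apply
this bound at time $s$. For the rest of $A$, apply it at the first time $\tau>s$
with $\|\bxi_\tau-\bxi_s\|=\lambda\varrho$, using the strong Markov property. On
the event in question, $\tau<t$.
\end{proof}

Part (a) includes Brownian motion, integrated Brownian motion ($H=3/2$) and,
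through its moving-average representation, fractional Brownian motion. Part (b)
includes uniformly elliptic diffusions with bounded H\"older coefficients
\cite[Chapter~1]{Friedman}.

\subsection{Oscillation along the source path}

Let Assumptions~\ref{ass:data} and~\ref{ass:tame} hold, and fix a continuous
curve $x:\cT\to\cX$. No constant below depends on this curve. For
$\gamma\in\Lambda$ and $d\ge0$, set $v_t(\gamma):=v(t,\gamma,x(t))$ and
\begin{align*}
\omega_t(\gamma,d)&:=\sup_{\xi\in\Xi\cap\Ball(\gamma_t,d)}
\|P_t(\xi,v_t(\gamma))-P_t(\gamma_t,v_t(\gamma))\|,\\
\Theta(\gamma,d)&:=\int_0^T\ell_\Phi(t)L(t)\,\omega_t(\gamma,d)\,dt .
\end{align*}
The quantity $\omega_t$ is a definable function of
$(a(t),\gamma_t,v_t(\gamma),d)$. It is therefore Borel in $(t,\gamma,d)$, and it
depends on $\gamma$ only up to time $t$. Both $\omega_t$ and $\Theta$ are
nondecreasing in $d$ and vanish at $d=0$. By \eqref{eq:holder}, (A3) and the
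boundedness of $\overline\cY$,
\begin{equation}\label{eq:worst}
\Theta(\gamma,d)\le C\min\{1,d^\theta\},\qquad d>0 .
\end{equation}
The next two lemmas show that $\Theta$ is typically of order $d$.

\begin{lemma}\label{lem:cond}
Suppose that $\bxi$ is $(c,\varrho)$-spread at time $t$ given $\cG$, with
$\varrho\le\varrho_0$. Then, with $C$ depending on the model, $c$ and $\varrho_0$,
\[
\E[\omega_t(\bxi,d)\mid\cG]\le CL(t)^3\varrho^{\theta-1}d,\qquad\forall d>0 .
\]
\end{lemma}

\begin{proof}
Write $L=L(t)$. For $d\ge\varrho$ the claim follows from \eqref{eq:holder}, since
$d^\theta\le\varrho^{\theta-1}d$. Let $d<\varrho$. For $j\ge0$ put
$\delta_j=2^{j+1}\varrho$, $E_j=\Xi\cap\Ball(\bar\bxi_t,\delta_j)$ and
\[
S_j:=\bigl\{(2^j-1)\varrho\le\|\bxi-\bar\bxi\|_t<(2^{j+1}-1)\varrho\bigr\}.
\]
The events $S_j$ partition the sample space. On $S_j$ we have
$\Xi\cap\Ball(\bxi_t,d)\subseteq E_j$, and Lemma~\ref{lem:basic} with
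$\gamma=\bar\bxi$ gives
\begin{align*}
\|v_t(\bxi)-v_t(\bar\bxi)\|
&\le L\bigl(\delta_j+\|y(t,\bxi,x(t))-y(t,\bar\bxi,x(t))\|\bigr)\\
&\le CL^3(\delta_j+\delta_j^\theta)\le CL^32^j\varrho^\theta=:r_j .
\end{align*}
Let $g_j$ be the function of Lemma~\ref{lem:proj} for
$(\xi_0,v_0,\delta,r)=(\bar\bxi_t,v_t(\bar\bxi),\delta_j,r_j)$, extended by zero
outside $E_j$. It is $\cG\otimes\mathcal B(\R^\ell)$-measurable, and
$\omega_t(\bxi,d)\le g_j(\bxi_t)$ on $S_j$. By \eqref{eq:holder},
$\diam P_t(E_j,v_t(\bar\bxi))\le CL\delta_j^\theta$. Lemma~\ref{lem:proj} therefore
yields
\[
\int g_j(\xi)\,d\xi\le CL^3\,d\,2^{j\ell}\varrho^{\ell-1+\theta}.
\]
By a monotone class argument, \eqref{eq:spread} extends from indicators
$\mathbf 1_A$ to nonnegative $\cG\otimes\mathcal B(\R^\ell)$-measurable functions.
With $\lambda=2^j-1$ it gives
\[
\E[\mathbf 1_{S_j}g_j(\bxi_t)\mid\cG]
\le c\,2^{-j(\ell+1)}\varrho^{-\ell}\int g_j(\xi)\,d\xi
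\le CL^3\,2^{-j}\varrho^{\theta-1}d .
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:moments}
Suppose that the law of $\bxi$ satisfies \textup{(S1)} with
$\eta:=H(1-\theta)<1$, and that $\kappa\in L^q(\cT)$ for some $q>1/(1-\eta)$. Then
\[
\bigl(\E\,\Theta(\bxi,d)^k\bigr)^{1/k}\le Ck^\eta d
\qquad\text{for all $d>0$ and all integers $k\ge1$.}
\]
\end{lemma}

\begin{proof}
The claim depends only on the law, so we use the adapted process from (S1). We
may assume $q<\infty$. The variable $X_t:=\ell_\Phi(t)L(t)\omega_t(\bxi,d)/d$ is
nonnegative and $\cF_t$-measurable. Lemma~\ref{lem:cond} gives
$\E[X_t\mid\cF_s]\le C\kappa(t)(t-s)^{-\eta}$ for $s<t$. Let
$\Delta_k=\{0<t_1<\dots<t_k<T\}$ and $t_0=0$. Conditioning successively on
$\cF_{t_{k-1}},\dots,\cF_{t_0}$, we find
\[
\E\Bigl(\int_0^TX_t\,dt\Bigr)^k=k!\int_{\Delta_k}\E\prod_{i=1}^kX_{t_i}
\le C^kk!\int_{\Delta_k}\prod_{i=1}^k\kappa(t_i)(t_i-t_{i-1})^{-\eta}.
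\]
Let $q'=q/(q-1)$ and $b=1-\eta q'$. The condition on $q$ means that $b>0$. By
symmetry and by Dirichlet's formula,
\[
\int_{\Delta_k}\prod_{i=1}^k\kappa(t_i)^q=\frac{\|\kappa\|_{L^q}^{qk}}{k!},\qquad
\int_{\Delta_k}\prod_{i=1}^k(t_i-t_{i-1})^{b-1}
=\frac{T^{kb}\,\Gamma(b)^k}{\Gamma(1+kb)} .
\]
H\"older's inequality, $k!\le k^k$ and $\Gamma(1+z)\ge(z/e)^z$ now give
\[
\E\Bigl(\int_0^TX_t\,dt\Bigr)^k\le C^k\Bigl(\frac{k!}{\Gamma(1+kb)}\Bigr)^{1/q'}
\le C^kk^{k(1-b)/q'}=C^kk^{k\eta}.\qedhere
\]
\end{proof}

\subsection{Stability of the first-stage trajectory}

It remains to replace the fixed radius $d$ by the distance between two coupled
paths. This distance is random, and it may be large precisely on those source
paths that stay near a degenerate reading.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:tame} hold with $\theta\in\{0,1/2\}$.
Let $x^\alpha,x^\beta$ solve \eqref{eq:ODE} for admissible laws
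$\mu^\alpha,\mu^\beta$ and initial states $x_0^\alpha,x_0^\beta\in\cX$. Write
$W_p=W_p(\mu^\alpha,\mu^\beta)$.
\begin{itemize}[leftmargin=2.2em]
\item[\textup{(i)}] Suppose that $\mu^\alpha$ satisfies \textup{(S1)} with
$\eta=H(1-\theta)<1$, and that $\kappa\in L^q(\cT)$ for some $q>1/(1-\eta)$. Then
\begin{align}
\|x^\alpha-x^\beta\|_\infty&\le C_p\bigl(\|x_0^\alpha-x_0^\beta\|+W_p\bigr),
\qquad1<p\le\infty,\label{eq:lip}\\
\|x^\alpha-x^\beta\|_\infty&\le C\bigl(\|x_0^\alpha-x_0^\beta\|
+W_1\log^\eta(e+1/W_1)\bigr),\label{eq:log}
\end{align}
where the last term is read as zero when $W_1=0$.
\item[\textup{(ii)}] Suppose that $\mu^\alpha$ satisfies \textup{(S2)}. Then
\begin{equation}\label{eq:power}
\|x^\alpha-x^\beta\|_\infty\le C\bigl(\|x_0^\alpha-x_0^\beta\|+W_p
+W_p^{p/(p+1-\theta)}\bigr),\qquad1\le p\le\infty,
\end{equation}
where the last exponent is read as $1$ when $p=\infty$.
\end{itemize}
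The constants do not depend on $\mu^\beta$, $x_0^\alpha$ or $x_0^\beta$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to $\Theta$.} We may assume $W_p<\infty$. Fix $w>W_p$ and
a coupling for which $D:=\|\bxi^\alpha-\bxi^\beta\|_\infty$ has $L^p$ norm at most
$w$. It suffices to prove the bounds with $w$ in place of $W_p$. Define
$\omega_t$ and $\Theta$ with the curve $x=x^\alpha$. Put
$h(t)=\|x^\alpha(t)-x^\beta(t)\|$ and $y^\rho_t=y(t,\bxi^\rho,x^\rho(t))$ for
$\rho\in\{\alpha,\beta\}$. By \eqref{eq:reduce},
\begin{equation}\label{eq:resp}
\|y^\alpha_t-y^\beta_t\|\le CL(t)\bigl(D+h(t)+\omega_t(\bxi^\alpha,D)\bigr).
\end{equation}
Since $\Pi_{\cX}$ is nonexpansive,
\begin{align*}
h(t)&\le h(0)+\int_0^t\Bigl[2h(s)+\ell_\Phi(s)\bigl(\E D+h(s)
+\E\|y_s^\alpha-y_s^\beta\|\bigr)\Bigr]ds\\
&\le h(0)+Cw+C\,\E\,\Theta(\bxi^\alpha,D)+\int_0^t\bigl(2+C\kappa(s)\bigr)h(s)\,ds .
\end{align*}
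Gronwall's inequality yields
\begin{equation}\label{eq:gronwall}
\|x^\alpha-x^\beta\|_\infty\le C\bigl(\|x_0^\alpha-x_0^\beta\|+w
+\E\,\Theta(\bxi^\alpha,D)\bigr).
\end{equation}

\emph{Step 2: proof of \eqref{eq:lip}.} It is enough to treat $p<\infty$. For
$j\ge1$ let $A_j=\{2^{j-1}w<D\le2^jw\}$ and $\pi_j=\Prob(A_j)$. The monotonicity
of $\Theta$, H\"older's inequality and Lemma~\ref{lem:moments} give, for every
integer $k\ge2$,
\begin{equation}\label{eq:shell}
\E\bigl[\Theta(\bxi^\alpha,D)\mathbf 1_{\{D\le w\}}\bigr]\le Cw,\qquad
\E\bigl[\Theta(\bxi^\alpha,D)\mathbf 1_{A_j}\bigr]\le Ck^\eta w\,2^j\pi_j^{1-1/k}.
\end{equation}
By Markov's inequality, $\pi_j\le2^{-(j-1)p}$. Choose $k$ with $p(1-1/k)>1$. Then
$\sum_j2^j\pi_j^{1-1/k}\le C_p$, so $\E\,\Theta(\bxi^\alpha,D)\le C_pw$.

\emph{Step 3: proof of \eqref{eq:log}.} Now $p=1$, and \eqref{eq:shell} still
holds. Take $k=\lceil\log_2(e+1/w)\rceil\ge2$. Considering the cases
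$\pi_j\ge4^{-k}$ and $\pi_j<4^{-k}$ shows that
$\pi_j^{1-1/k}\le4\pi_j+4^{1-k}$. Since $\sum_j2^j\pi_j\le2\,\E D/w\le2$,
\[
\sum_{j=1}^k2^j\pi_j^{1-1/k}\le8+2^{k+1}4^{1-k}\le10 .
\]
Hence the event $\{D\le2^kw\}$ contributes at most $Ck^\eta w$ to
$\E\,\Theta(\bxi^\alpha,D)$. On its complement $D>1$, so \eqref{eq:worst} gives
$\Theta(\bxi^\alpha,D)\le CD$, and the contribution is at most $Cw$.

\emph{Step 4: proof of \eqref{eq:power}.} Lemma~\ref{lem:cond} with $\varrho=1$
and (A3) give $\E\,\Theta(\bxi^\alpha,r)\le Cr$ for all $r>0$. For $p=\infty$,
take $r=w$. For $p<\infty$, using \eqref{eq:worst} on $\{D>r\}$ gives
\[
\Theta(\bxi^\alpha,D)\le\Theta(\bxi^\alpha,r)+Cr^{\theta-p}D^p .
\]
Thus $\E\,\Theta(\bxi^\alpha,D)\le C(r+r^{\theta-p}w^p)$, and we choose
$r=w^{p/(p+1-\theta)}$.

In each case, \eqref{eq:gronwall} and the limit $w\downarrow W_p$ finish the
proof.
\end{proof}

\begin{remark}[Reuse of responses]
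The transfer procedure of \cite{CGGW} reuses the source responses themselves.
Multiplying \eqref{eq:resp} by $\ell_\Phi$ and integrating shows that, under an
optimal coupling, $\int_0^T\ell_\Phi(t)\,\E\|y^\alpha_t-y^\beta_t\|\,dt$ obeys the
same bounds \eqref{eq:lip}--\eqref{eq:power}.
\end{remark}

\begin{remark}[Change of measure]
Part (i) uses (S1) only through the conclusion of Lemma~\ref{lem:moments}. By
H\"older's inequality, that conclusion passes, with a larger constant, from a law
$\mu$ to any law having a density in $L^r(\mu)$ for some $r>1$. Part (i)
therefore holds for such sources as well.
\end{remark}

\section{Optimality of the Estimates}\label{sec:sharp}

In this section $\ell=n=1$, $m=2$, $\cX=\R$ and $x_0^\alpha=x_0^\beta=0$. The
functions $\ell_F,\ell_\Phi,M_\Psi$ are bounded, and every law is admissible. The
symbol $c_1$ denotes positive constants. Most of the examples use the model
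\begin{equation}\label{eq:model}
T=1,\qquad\Xi=\R,\qquad R=0,\qquad F=y,\qquad\Phi=-y_1,
\end{equation}
with $\cY$ independent of time. Its response is $\Pi_{\cY(\gamma_t)}(0)$. If
$\varphi(\xi)$ is the first coordinate of $\Pi_{\cY(\xi)}(0)$, then
\[
x(1)=\E\int_0^1\varphi(\bxi_t)\,dt .
\]
A square-root singularity at one parameter value appears in
\cite[Example~1]{CGGW}. The next lemma realizes any suitably normalized
$1/2$-H\"older function.

\begin{lemma}\label{lem:realize}
Let $\varphi:\R\to[0,1/2]$ satisfy
$|\varphi(\xi)-\varphi(\zeta)|\le\frac12|\xi-\zeta|^{1/2}$. There are nonempty
compact convex sets $\cY(\xi)\subseteq\Ball(0,2)$ with
$d_H(\cY(\xi),\cY(\zeta))\le|\xi-\zeta|$ such that $\Pi_{\cY(\xi)}(0)$ has first
coordinate $\varphi(\xi)$. If $\varphi$ is semialgebraic, so is $\cY$.
\end{lemma}

\begin{proof}
Let $u(\xi)=(\varphi(\xi),\sqrt{1-\varphi(\xi)^2})$ and
$h(\xi,\zeta)=\min\{1,|\xi-\zeta|\}$. Then
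$\|u(\xi)-u(\zeta)\|^2\le4|\varphi(\xi)-\varphi(\zeta)|^2\le h(\xi,\zeta)$. Define
\[
\cY(\xi):=\overline{\co}\,\{(1+h(\xi,\zeta))\,u(\zeta):\zeta\in\R\}.
\]
Each generating point is $1$-Lipschitz in $\xi$, which gives the Hausdorff bound.
The set $\cY(\xi)$ contains the unit vector $u(\xi)$. With $h=h(\xi,\zeta)\le1$,
\[
\langle u(\xi),(1+h)u(\zeta)\rangle\ge(1+h)(1-h/2)\ge1 .
\]
Hence $\Pi_{\cY(\xi)}(0)=u(\xi)$. The last claim follows from (O1) and
Carath\'eodory's theorem on convex hulls.
\end{proof}

\subsection{Necessity of the two hypotheses}

\begin{example}[No condition on the source suffices alone]\label{ex:wild}
Let
\[
\varphi(\xi)=c_0\sum_{k\ge0}2^{-k/2}\dist(2^k\xi,\mathbb Z).
\]
Since $\sum_k2^{-k/2}\min\{2^kd,1\}\le Cd^{1/2}$, Lemma~\ref{lem:realize} applies
when $c_0>0$ is small. The resulting model satisfies Assumption~\ref{ass:data}
with $\theta=1/2$. We claim that \emph{for every source law and every
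$\varepsilon\in(0,1]$ there is a target with $W_\infty\le2\varepsilon$ and
$\|x^\alpha-x^\beta\|_\infty\ge c_1\sqrt\varepsilon$.}

Choose $j\ge0$ with $\varepsilon/2<2^{-j}\le\varepsilon$. On a dyadic interval of
length $2^{-j}$, the terms with $k<j$ are affine, and those with $k>j$ vanish at
the endpoints and at the midpoint. So the value of $\varphi$ at the midpoint
exceeds the smaller endpoint value by at least $c_02^{-j/2-1}$. For each
$\gamma\in\Lambda$ this gives measurable functions $u^\pm$ with
$|u^\pm_t-\gamma_t|\le\varepsilon$ and
$\varphi(u^+_t)-\varphi(u^-_t)\ge c_02^{-j/2-1}$. Approximate $u^\pm-\gamma$
almost everywhere by continuous functions bounded by $\varepsilon$. This produces
$\gamma^\pm\in\Lambda$ within $\varepsilon$ of $\gamma$ such that
\[
\int_0^1\bigl(\varphi(\gamma^+_t)-\varphi(\gamma_t^-)\bigr)dt\ge2c_1\sqrt\varepsilon .
\]
Fix a dense sequence in $\Lambda$. Send each path to $\gamma^+$, respectively
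$\gamma^-$, where $\gamma$ is the first member of the sequence within
$\varepsilon$ of it. The images of $\mu^\alpha$ under these two Borel maps are
within $2\varepsilon$ of $\mu^\alpha$ in $W_\infty$, and their terminal states
differ by at least $2c_1\sqrt\varepsilon$. One of them is the required target.
\end{example}

For $\theta\in\{0,1/2\}$, let $\varphi_\theta(\xi)=\frac12\min\{1,\xi\}^\theta$
for $\xi>0$, and $\varphi_\theta(\xi)=0$ for $\xi\le0$. Let $\mathsf M_\theta$ be
the model \eqref{eq:model} with $\varphi=\varphi_\theta$. Its feasible sets come
from Lemma~\ref{lem:realize} if $\theta=1/2$, and are
$\cY(\xi)=\{(\varphi_0(\xi),0)\}$ if $\theta=0$. It satisfies
Assumptions~\ref{ass:data} and~\ref{ass:tame}.

\begin{example}[Definability does not suffice alone]\label{ex:dirac}
In $\mathsf M_\theta$, let the source be the constant path $0$ and the target the
constant path $\varepsilon\in(0,1]$. Then $W_p=\varepsilon$ for all $p$, while
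$x^\beta(1)-x^\alpha(1)=\varepsilon^\theta/2$.
\end{example}

\subsection{Sharpness of the moduli}

\begin{example}[The power of the logarithm]\label{ex:log}
In $\mathsf M_\theta$, let the source be $B^H$. We claim that \emph{for all small
$\varepsilon$ there is a target with $W_1\le\varepsilon$ and
$\|x^\alpha-x^\beta\|_\infty\ge c_1\varepsilon\log^\eta(1/\varepsilon)$.} Thus
\eqref{eq:log} has the exact order, and \eqref{eq:lip} fails at $p=1$.

We use the small-ball estimate of \cite{LiLinde}: for each $H>0$ there is $K>0$
such that $\Prob(\|B^H\|_\infty\le\delta)\ge\exp(-K\delta^{-1/H})$ for all small
$\delta$. Take $\delta=(2K/\log(1/\varepsilon))^H$. For small $\varepsilon$ this
probability is at least $\sqrt\varepsilon\ge\varepsilon/(2\delta)$. The law of
$B^H$ has no atoms, so there is an event $A\subseteq\{\|B^H\|_\infty\le\delta\}$
with $\Prob(A)=\varepsilon/(2\delta)$. Form two targets by replacing the path on
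$A$ with the constant $0$ or with the constant $\delta$. Both satisfy
$W_1\le2\delta\Prob(A)=\varepsilon$. Their terminal states differ by
$\frac12\delta^\theta\Prob(A)=\frac14\varepsilon\delta^{\theta-1}$, so one of them
proves the claim.
\end{example}

\begin{example}[The range of $H$]\label{ex:range}
In $\mathsf M_\theta$, let the source be $B^H$ and the target $B^H+\varepsilon$, so
that $W_\infty\le\varepsilon$. Let $\nu$ be the measure with
$\nu([z,z'))=\varphi_\theta(z')-\varphi_\theta(z)$. The density of $B_t^H$ is at
least $c_1t^{-H}$ on $[-t^H,t^H]$. For $\varepsilon\le t^H\le1$ it follows that
\begin{align*}
\E\bigl[\varphi_\theta(B^H_t+\varepsilon)-\varphi_\theta(B^H_t)\bigr]
&=\int\Prob(z-\varepsilon<B^H_t\le z)\,\nu(dz)\\
&\ge c_1\varepsilon t^{-H}\nu([0,t^H))=\tfrac12c_1\varepsilon t^{-\eta}.
\end{align*}
The left-hand side is nonnegative for every $t$. Hence
\[
\frac{x^\beta(1)-x^\alpha(1)}{\varepsilon}
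\ge\frac{c_1}2\int_{\varepsilon^{1/H}}^1t^{-\eta}\,dt .
\]
If $\eta\ge1$, this tends to infinity as $\varepsilon\downarrow0$, and
\eqref{eq:lip} fails even for $p=\infty$.
\end{example}

\begin{example}[The exponent under (S2)]\label{ex:twothirds}
We show that the exponent $p/(p+1-\theta)$ in \eqref{eq:power} cannot be
increased within the class of models covered by the theorem. Let $U$ be uniform
on $[0,1]$ and let $0<\delta\le1/3$.

For $\theta=0$, use $\mathsf M_0$ with the constant path $U$ as source. The target
replaces this path by $0$ when $U\le\delta$. Then $W_p\le\delta^{1+1/p}$, and the
terminal states differ by $\delta/2$.

For $\theta=1/2$ we use the history term. Fix a rational $b\in(0,1)$ and a
continuous $\chi\ge0$ supported in $[0,1]$ with integral one. Let $T=3$,
$\Xi=[0,1]$ and
\begin{gather*}
\cY(\xi)=\co\{(-1,0),(2,0),(\xi^b,\xi)\},\\
R=-\chi(t)(\xi,0),\qquad F=y-(0,2),\qquad\Phi=-\chi(t-2)y_1 .
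\end{gather*}
The upper edges of $\cY(\xi)$ have slopes at most $\xi$ in absolute value.
Moreover $\xi|\xi^b-\zeta^b|\le|\xi-\zeta|$, because $|1-s^b|\le|1-s|$ for
$s\ge0$. So the vertex $(\zeta^b,\zeta)$ is within $2|\xi-\zeta|$ of $\cY(\xi)$,
and Assumptions~\ref{ass:data} and~\ref{ass:tame} hold. If $|z-\xi^b|\le\xi/2$,
then for $s\in\{-1,2\}$,
\[
\bigl\langle(z,2)-(\xi^b,\xi),\,(s,0)-(\xi^b,\xi)\bigr\rangle
\le\xi-(2-\xi)\xi\le0 .
\]
Consequently
\begin{equation}\label{eq:vertex}
\Pi_{\cY(\xi)}(z,2)=(\xi^b,\xi)\qquad\text{whenever }|z-\xi^b|\le\xi/2 .
\end{equation}

Let the source path equal $U^b$ on $[0,1]$ and $U$ on $[2,3]$, and be affine in
between. Each $\bxi^\alpha_t$ is a function of $U$ with derivative at least $b$.
Its density is therefore at most $1/b$, and (S2) holds. Define the target in the
same way, with the value on $[2,3]$ changed to
$U'=U+\frac12\delta^2\mathbf 1\{\delta\le U\le2\delta\}$. Then
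$W_p\le\delta^{2+1/p}$. In both environments $\Psi_t=y-(U^b,2)$ for $t\ge2$. When
$\delta\le U\le2\delta$, the mean value theorem gives
\[
b\,\delta^{1+b}/6\le(U')^b-U^b\le\delta/2\le U'/2 .
\]
By \eqref{eq:vertex}, the first coordinates of the two responses on $[2,3]$ are
$U^b$ and $(U')^b$. Hence $x^\beta(3)-x^\alpha(3)\ge b\,\delta^{2+b}/6$. No
exponent larger than $(2+b)/(2+1/p)$ is valid for this model, and this number
tends to $p/(p+1/2)$ as $b\downarrow0$.
\end{example}

\section{Conclusion}\label{sec:concl}

Under its original hypotheses, the square root in \eqref{eq:old} cannot be
removed, whatever the source law. With definable feasible sets, moduli bounded in
time, and a locally nondeterministic source of index $H<2$, the trajectory is
instead Lipschitz stable in every $W_p$ with $p>1$. In $W_1$ the worst-case loss
is exactly the factor $\log^{H/2}(1/W_1)$. For a source with uniformly bounded
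paths and marginal densities, the optimal exponent in $W_1$ is $2/3$. All of
these estimates hold for every admissible target law. Our proofs rely on strong
monotonicity and on feasible sets that do not depend on the state, and we have
not examined how far these two restrictions can be relaxed.

\end{document}
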